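# Minimax Limits to Cooling in Optimal Bayesian Design from Average Log Utilities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider expected utility maximization over a finite set of designs, with utilities in a fixed interval of positive numbers. The inhomogeneous Markov chain of Müller, Sansó and De Iorio (2004) simulates $J_n$ experiments at iteration $n$ and retains their average log utility. Their convergence theorem lets $J_n$ grow logarithmically, while their applications increase it linearly. We ask what can be achieved by any method that sees the experiments only through these averages, whatever its proposals, its acceptance rule and its use of the output.

We determine the minimax regret of such methods, on the logarithmic scale, for every deterministic schedule. Under a nondecreasing schedule, the optimal design can be found in every problem if and only if $\liminf \log J_n/\log n=0$. Thus every polynomial schedule fails, even in an infinite run. When $J_n$ grows like $(\log n)^\alpha$, the minimax regret is $n^{-1/2+o(1)}$ for $\alpha\le1$ and $n^{-1/(1+\alpha)+o(1)}$ for $\alpha>1$. For a run at a single large level $J$, with length between consecutive powers of $J$, we find the exact limit of the minimax regret. The upper bounds are attained by post-processing the proposals of the original chain, provided all proposal probabilities are positive.

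KEY WORDS: Cooling schedule; Expected utility maximization; Grouped data; Minimax regret; Optimal design.

## 1 INTRODUCTION

We study how fast simulation based optimal design can be cooled. A design $d$ is to be chosen to maximize $U(d)=\int u(d,\theta,y)\,\mathrm dp_d(\theta,y)$, where $u$ is a positive utility and $p_d$ is a model for parameters and future data. Müller, Sansó and De Iorio (2004), henceforth MSD, attach $J$ simulated experiments to the design. This gives an augmented distribution whose marginal in $d$ is proportional to $U(d)^J$. They simulate from it with a Metropolis-Hastings chain while increasing $J=J_n$, and the experiments enter the chain only through their average log utility $v$. Their Theorem 1 states convergence when $J_n\le\log(n+c)/\gamma$ for a sufficiently large $\gamma$. In their rainfall example, $J$ is instead raised by one every 25 iterations. See Bielza et al. (1999) for the case $J=1$, and Doucet et al. (2002) for a parallel construction.

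One might hope to justify faster schedules by a better proposal, a different acceptance rule, or a more careful reading of the output. We show exactly how much room there is, for finite design spaces and utilities in a fixed positive interval. Every schedule with $J_n=n^{o(1)}$ can be made to work. No schedule that grows like a power of $n$ can, because the values of $v$ then fail to identify the optimal design. We also find the best attainable rate, on the logarithmic scale, for every schedule. Among the schedules $(\log n)^\alpha$, the logarithmic one is the fastest that preserves the Monte Carlo exponent $1/2$.

Earlier work on cooling concerns particular chains. Hajek (1988) gives the exact condition for simulated annealing with a known objective. Lecchini-Visintini et al. (2010) give finite time guarantees for the augmented chain, which in general are exponential in the inverse accuracy. Bouttier and Gavra (2019) analyze annealing with growing batches and arithmetic averages. Chatterjee and Diaconis (2018) and Brown (2026) show, under concentration conditions, that importance sampling and the independence sampler need a run length exponential in a relative entropy. For product weights that entropy is proportional to $J$. Such bounds do not restrict other uses of the same simulations.

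The closest statistical problem is inference from grouped data. See Meister (2007) and Duval and Kappus (2017) for density estimation from sums with a fixed number of terms, and for the observation that large groups destroy information. Duval (2014) showed that parameters of a compound Poisson process can cease to be estimable when the aggregation grows polynomially. The qualitative mechanism behind our lower bound is the one found there. Our problem requires in addition that a single pair of distributions be hard to separate at all group sizes, with the correct dependence on the number of matched moments. The use of moment matching and polynomial approximation follows Lepski et al. (1999) and Cai and Low (2011).

Section 2 defines the class of procedures. Section 3 states the main theorem and a method that attains its upper bound. Section 4 treats specific schedules, and Section 5 discusses the scope of the results. Proofs are collected in the Appendix.

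## 2 PROCEDURES BASED ON THE AVERAGE LOG UTILITY

Let $\mathcal D$ be a set of $K\ge2$ designs, and fix $0<u_0<u_1<\infty$. We assume $u_0\le u\le u_1$ and write
$$u=u_0e^{\ell x},\qquad \ell=\log(u_1/u_0),\qquad 0\le x\le1 .$$
A *problem* is a family $(P_d,\ d\in\mathcal D)$ of distributions on $[0,1]$, where $P_d$ is the distribution of $x$ under $p_d$. For a distribution $P$ with moments $m_j(P)$, put
$$U(P)=u_0\int e^{\ell x}\,\mathrm dP(x)=u_0\sum_{j\ge0}\frac{\ell^j}{j!}\,m_j(P), \tag{1}$$
so that $U(d)=U(P_d)$. A *schedule* is any deterministic sequence $J_1,J_2,\ldots$ of positive integers.

Algorithm 1 of MSD, which we call Algorithm 1 throughout, has state $(d,v)$. At iteration $i$ it draws $\tilde d_i$ from a symmetric proposal $g(\cdot\mid d)$. It then simulates $J_i$ independent experiments under $\tilde d_i$ and computes
$$\tilde v_i=\frac1{J_i}\sum_{j=1}^{J_i}\log u(\tilde d_i,\theta_j,y_j).$$
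The pair $(\tilde d_i,\tilde v_i)$ becomes the new state with probability $\min\{1,\exp(J_i\tilde v_i-J_iv)\}$.

We keep the simulation step and leave everything else free. A *$v$-procedure* chooses $\tilde d_i$ as any randomized function of its past, and observes $\tilde v_i$ computed from $J_i$ fresh experiments. After $n$ iterations it reports a design $\hat d_n$, which may depend on the whole record. Observing $\tilde v_i$ is equivalent to observing
$$s_i=J_i(\tilde v_i-\log u_0)/\ell ,$$
a sum of $J_i$ independent draws from $P_{\tilde d_i}$.

The class contains Algorithm 1, started from a state fixed in advance. It also allows adaptive proposals, arbitrary acceptance rules, rounding of $v$, restarts, and any summary of accepted or rejected proposals. The best possible performance is the minimax regret
$$R_n=\inf_{v\text{-procedures}}\ \sup_{\text{problems}}\ E\Big\{\max_dU(d)-U(\hat d_n)\Big\}.$$

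To see why large batches can hurt, note that the standardized $r$-th cumulant of a sum of $J$ terms has order $J^{1-r/2}$. A large batch therefore says little about the high moments of $P_d$. By (1), the expected utility depends on all of them. The quantity that governs this tradeoff is
$$I_n(r)=\sum_{i=1}^n\big\{J_i\min(J_i,r)\big\}^{-r},\qquad r=2,3,\ldots \tag{2}$$

## 3 MINIMAX REGRET UNDER A GENERAL SCHEDULE

We first describe a way of recovering the optimum from a run of Algorithm 1. Assume $g(\tilde d\mid d)\ge a>0$ for all $d$ and $\tilde d$, as in Lemma 2 of MSD. Let $n_J$ be the number of $i\le n$ with $J_i=J$. Write $M_Q(z)=\int e^{zx}\,\mathrm dQ(x)$ for complex $z$, and put
$$\lambda=\lambda(J,r)=\{J\min(J,r)\}^{1/2}.$$

**Algorithm R.**

0. Run Algorithm 1 for $n$ iterations. Record all pairs $(\tilde d_i,s_i)$, unrounded, including those that were rejected.

1. For each $r\ge2$ choose a level $J$ that maximizes $n_JJ^2\lambda^{-2r}$. Put $N=\lceil an_J/2\rceil$, and let $\sigma$ be the uniform distribution on the circle $|z|=r/\lambda$.

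2. For each $d$, take the first $N$ sums recorded at design $d$ and level $J$. Let $J\bar x$ be their average, and let $\hat G(z)$ be the average of $e^{zs}$ over these sums. Let $\hat Q_{d,r}$ minimize
$$\Gamma(Q)=\int\Big|e^{-J\bar xz}\big\{\hat G(z)-M_Q(z)^J\big\}\Big|\,\mathrm d\sigma(z)$$
over distributions $Q$ on $[0,1]$ with $|m_1(Q)-\bar x|\le J^{-1/2}$. If fewer than $N$ sums are available, let $\hat Q_{d,r}$ be the point mass at zero.

3. Report a design that maximizes
$$\hat U(d)=u_0\sum_{j\ge0}\frac{\ell^j}{j!}\,m_j\big(\hat Q_{d,\max(j,2)}\big).$$

Step 2 minimizes a continuous function over a weakly compact set, and the minimizer can be chosen measurably. Different moments may be taken from different stages of the cooling.

**Theorem 1** *There are constants $c,C>0$, depending only on $K,u_0,u_1$, such that for every schedule and every $n$,*
$$\max_{r\ge2}\ \frac{\{c/(r\log r)\}^r}{\sqrt{1+I_n(r)}}\ \le\ R_n\ \le\ \max_{r\ge2}\ \frac{(C/r)^r}{\sqrt{1+I_n(r)}} . \tag{3}$$
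*If $J_i\ge(\log i)/\gamma$ for some $\gamma>0$ and all $i$, the factor $\log r$ can be deleted, with $c$ then depending also on $\gamma$. The worst case regret of Algorithm R satisfies the upper bound, with $C$ depending also on $a$.*

The lower bound uses only problems in which $\log u$ lies on a common finite grid, and every grid point has positive probability under every design.

The two bounds always agree on the logarithmic scale. Define
$$\Lambda_n=\min_{r\ge2}\Big[r\log r+\tfrac12\log\{1+I_n(r)\}\Big].$$
Both $r$ and $r\log\log r$ are $o(r\log r)$. Hence (3) gives, for each $\epsilon>0$, a constant $C_\epsilon$ such that
$$\big|\log(1/R_n)-\Lambda_n\big|\le\epsilon\Lambda_n+C_\epsilon \tag{4}$$
for all schedules and all $n$.

**Corollary 2** *The following statements are equivalent.*

*(a) Some $v$-procedure satisfies $\Pr(\hat d_n\text{ is optimal})\to1$ in every problem.*

*(b) $R_n\to0$.*

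*(c) $\sum_iJ_i^{-r}=\infty$ for every $r$.*

*For a nondecreasing schedule they are equivalent to $\liminf\log J_n/\log n=0$. If (c) fails, then for every $\epsilon>0$ there are $K$ fixed problems, each with a unique optimum, on which every $v$-procedure has average success probability at most $1/K+\epsilon$ at every $n$.*

Under a polynomial schedule, then, an arbitrarily long run can be almost no better than a random guess.

## 4 LINEAR COOLING AND OTHER SCHEDULES

### 4.1 An Example with a Linear Schedule

Take $J_i=\lceil i/25\rceil$, the schedule of the rainfall example in MSD, continued indefinitely. There are two designs, and $u=11^y$ with $y\in\{0,\ldots,5\}$. Put $F(z)=0.9+0.1z$ and $D(z)=0.3(z-1)$. Under one design $y$ has generating function $F^5$. Under the other it has generating function
$$F\cdot\big(F^4+D^4/20\big).$$
The polynomial $F^4+D^4/20$ has positive coefficients summing to one, so this is a probability distribution. Evaluation at $z=11$ gives expected utilities $32$ and $40.1$.

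By Lemma 5(ii) and (iii) in the Appendix, the squared Hellinger distance between the two distributions of $\tilde v$ at level $J$ is at most $J^2/\{400\binom{J+4}4\}$. Writing $J^2=(J+1)(J+2)-3(J+1)+1$ and telescoping gives
$$\sum_{J\ge1}\frac{J^2}{\binom{J+4}{4}}=24\Big(\frac13-\frac14+\frac1{18}\Big)=\frac{10}3 .$$
The total over the infinite run is therefore at most $25(10/3)/400<0.46^2$. Label the two designs at random. By Lemma 6, every $v$-procedure reports the worse design with probability at least $(1-0.46)/2=0.27$, however long it runs.

Ordinary Monte Carlo solves this problem. Evaluation at $z=121$ shows that the two second moments of $u$ sum to less than $1.84\times10^6$. By Chebyshev's inequality, comparing arithmetic averages of $10^6$ utilities per design gives an error probability below $0.03$.

### 4.2 Between Logarithmic and Polynomial Cooling

Evaluating $\Lambda_n$ gives explicit rates.

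**Corollary 3** *(a) If $\log J_n/\log\log n\to\alpha\in[0,\infty)$, then*
$$R_n=\begin{cases}n^{-1/2+o(1)},&\alpha\le1,\\ n^{-1/(1+\alpha)+o(1)},&\alpha>1.\end{cases}$$

*(b) If $\log J_n\sim(\log n)^\alpha$ with $0<\alpha<1$, then $\log(1/R_n)\sim(1-\alpha)(\log n)^{1-\alpha}\log\log n$.*

*(c) If $J_n=\lceil n^\alpha\rceil$ with $\alpha>0$, then $R_n$ decreases to a limit $R_\infty>0$. As $\alpha\to0$, $\log(1/R_\infty)\sim\alpha^{-1}\log(1/\alpha)$.*

In (a) the total number of simulated experiments is $n^{1+o(1)}$, so the same exponents apply to simulation cost.

The current state of Algorithm 1 is far from these rates. Give one design the constant utility $u_1e^{-\delta}$, where $\delta=\min(\ell,1)/J_n$, and give all others the utility $u_1$. Suppose $g\ge a$ and the starting value satisfies $v\le\log u_1$. At iteration $n$ the inferior design is proposed and accepted with probability at least $a/e$. The worst case regret of the state is thus at least a constant times $1/J_n$. Under logarithmic cooling this is of order $1/\log n$, whereas Algorithm R obtains $n^{-1/2+o(1)}$ from the same run.

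### 4.3 Simulation at a Fixed Level

MSD recommend capping $J$, and suggest that the initial cooling could be omitted when $U$ is known to be unimodal. For a run held at a single level we can give the exact limit of the minimax regret. Let
$$\mathcal E_k=\min_{\deg q\le k}\ \max_{u_0\le u\le u_1}|u-q(\log u)|$$
be the error of the best approximation to the utility by a polynomial of degree at most $k$ in its logarithm. This number is positive.

**Theorem 4** *Fix an integer $k\ge2$, and let $J_1=\cdots=J_n=J$. If $n,J\to\infty$ with $n/J^{k-2}\to\infty$ and $n/J^{k-1}\to0$, then*
$$R_n\to2\Big(1-\frac1K\Big)\mathcal E_k .$$

The limiting regret is a step function of $\log n/\log J$. Each additional factor $J$ in run length reveals one more moment, and run lengths strictly between two consecutive powers of $J$ are equivalent in the limit. The theorem includes $K=2$, where there are no local modes to escape.

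## 5 DISCUSSION

We have determined what can be learned about the optimal design from average log utilities. The logarithmic schedule of MSD can be replaced by any subpolynomial one, if the design is chosen from the record of proposals. For this positive result the reported design is $\hat d_n$; we make no claim that the state of Algorithm 1 converges under these schedules. Polynomial schedules cannot be rescued by any use of that record.

The lower bounds depend on the reduction to $v$. They do not cover methods that retain individual utilities, or Algorithm 2 of MSD, whose experiments are dependent across iterations. They apply for any fixed additive offset in the utility, but not to an offset that changes during the run. A practical remedy is to record the arithmetic mean of the utilities in each batch along with $v$, which requires no additional simulation.

The results are worst case statements. They do not imply that the networks reported by MSD are poor, and the unavoidable regret is small when $u_1/u_0$ is near one. We have not optimized the constants or their dependence on $K$. Algorithm R establishes attainability, and we have not studied its computational cost.

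## APPENDIX: PROOFS

The argument has two parts. For the lower bound we perturb a distribution by an $r$-th difference, which changes $U$ but no moment of order below $r$. The distribution is built so that its convolution powers smooth the perturbation away. For the upper bound we estimate $M_P^J$ on a circle, pass from $M_P^J$ to $M_P$ by a division inequality, and apply Cauchy's estimates.

### A.1 Lower Bound in Theorem 1

We identify a finitely supported measure on the nonnegative integers with its generating function, so that products denote convolutions. The mass of $p$ at $x$ is written $p[x]$. For a probability distribution $p$, and a signed measure $\nu$ that vanishes wherever $p$ does, let
$$\|\nu\|_p^2=\sum_x\nu[x]^2/p[x].$$
The Hellinger distance is defined by $H^2(p,q)=\sum_x(\sqrt{p[x]}-\sqrt{q[x]})^2$. It is a metric, it bounds the total variation distance, and it does not increase under convolution with a common distribution. Also $H(p,q)\le\|q-p\|_p$.

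The first lemma combines the representation of a score as a conditional expectation (Blachman, 1965) with the orthogonality used for U-statistics (Hoeffding, 1948).

**Lemma 5** *(i) $\|\nu_1\nu_2\|_{p_1p_2}\le\|\nu_1\|_{p_1}\|\nu_2\|_{p_2}$. In particular, $\|\nu q\|_{pq}\le\|\nu\|_p$ for every distribution $q$.*

*(ii) If $\nu$ has total mass zero and $m\ge r$, then $\|\nu^rp^{m-r}\|_{p^m}^2\le\|\nu\|_p^{2r}\big/\binom mr$.*

*(iii) If $F,W,W'$ are distributions and $W'$ vanishes wherever $W$ does, then*
$$H\big((FW)^J,(FW')^J\big)\le J\,\|(W'-W)F^J\|_{WF^J}.$$

*Proof.* For (i), take independent $X_j\sim p_j$ and put $\xi_j=\nu_j[X_j]/p_j[X_j]$. The ratio of $\nu_1\nu_2$ to $p_1p_2$ at $s$ equals $E(\xi_1\xi_2\mid X_1+X_2=s)$. Apply Jensen's inequality.

For (ii), take independent $X_1,\ldots,X_m\sim p$ and put $\xi_j=\nu[X_j]/p[X_j]$. For every set $S$ of $r$ indices, the ratio of $\nu^rp^{m-r}$ to $p^m$ at $s$ equals $E(\prod_{j\in S}\xi_j\mid\sum_jX_j=s)$. It is therefore also the conditional expectation of the average of these $\binom mr$ products. Since $E\xi_j=0$, the products are orthogonal, and each has second moment $\|\nu\|_p^{2r}$. Jensen's inequality gives the claim.

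For (iii), replace the $J$ factors $W$ by $W'$ one at a time. Two consecutive distributions are $WF^J$ and $W'F^J$ convolved with the same distribution. Apply the triangle inequality. ■

The next lemma is Le Cam's argument for adaptive sampling. We write $P^{*J}$ for the distribution of a sum of $J$ independent draws from $P$.

**Lemma 6** *Let $P,Q$ be finitely supported distributions on $[0,1]$, and put $\tau^2=\sum_{i\le n}H^2(P^{*J_i},Q^{*J_i})$. Consider two problems in which every design has distribution $P$ or $Q$. For any $v$-procedure, the two distributions of $\hat d_n$ are within total variation distance $\tau$. If $\Delta=U(Q)-U(P)>0$, then*
$$R_n\ge\Delta\,(1-1/K-\tau).$$

*Proof.* Condition on the randomization of the procedure, so that $\tilde d_i$ is a function of $s_1,\ldots,s_{i-1}$. Let $H_i=H(P^{*J_i},Q^{*J_i})$. Given any common past, the two distributions of $s_i$ have affinity $\sum\sqrt{pq}$ at least $1-H_i^2/2$. Summing out $s_n,s_{n-1},\ldots,s_1$ in turn shows that the joint affinity is at least $\prod_i(1-H_i^2/2)\ge1-\tau^2/2$. The joint Hellinger distance is thus at most $\tau$, which proves the first claim.

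Let $\Pr_0$ refer to the problem in which all designs have distribution $P$. Let $\Pr_d$ refer to the problem in which $d$ alone has distribution $Q$. Then $\Pr_d(\hat d_n=d)\le\Pr_0(\hat d_n=d)+\tau$, and so
$$\frac1K\sum_d{\Pr}_d(\hat d_n=d)\le\frac1K+\tau . \tag{5}$$
Every error in these $K$ problems costs $\Delta$. ■

We now construct the pairs. Convolving factors of decreasing widths is the classical way to obtain cutoff functions with controlled derivatives (Hörmander, 1983, Section 1.3).

**Lemma 7** *Let $r\ge2$ and $0<t<1$. There are distributions $P,Q$, both positive on the same finite grid in $[0,1]$, such that*
$$U(Q)-U(P)\ge tu_0\Big\{\frac{\ell}{4r(2+\log r)}\Big\}^r$$
*and, for all $J\ge1$,*
$$H^2(P^{*J},Q^{*J})\le t^2\,12^r\,J^2\,\{J\min(J,r)\}^{-r}. \tag{6}$$
*There is a second such pair with $U(Q)-U(P)\ge tu_0\{\ell/(6r)\}^r$, which satisfies (6) for $J\ge r$ and $H^2(P^{*J},Q^{*J})\le t^2J^2$ for $J<r$.*

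*Proof.* Let $A(z)=(z-1)/2$ and $B(z)=(z+1)/2$. The coefficients of $A^r$ and $B^r$ agree in absolute value. Hence $W=B^r$ and $W'=B^r+tA^r$ are distributions with support $\{0,\ldots,r\}$.

For an integer $w\ge1$ define a distribution on $\{0,\ldots,2w-2\}$ by
$$G_w[x]=(w-|x-w+1|)_+^2/Z,\qquad Z=w(2w^2+1)/3 .$$
The sequence $\sqrt{G_w[x]}$ has $2w$ nonzero increments, each of size $Z^{-1/2}$. Therefore
$$\|AG_w\|_{BG_w}^2=\frac12\sum_x\frac{(G_w[x]-G_w[x-1])^2}{G_w[x]+G_w[x-1]}\le\sum_x\Big(\sqrt{G_w[x]}-\sqrt{G_w[x-1]}\Big)^2=\frac{2w}Z\le\frac3{w^2}.$$
For $k=1,\ldots,r$ put $w_k=\lceil r/k\rceil$, $F_k=BG_{w_k}$ and $D_k=AG_{w_k}$. Then $D_k$ has total mass zero, and
$$AF_k=BD_k,\qquad\|D_k\|_{F_k}^2\le3k^2/r^2. \tag{7}$$

Let $F=F_1\cdots F_r$. Both $FW$ and $FW'$ have support $\{0,\ldots,m\}$, where
$$m=r+\sum_{k=1}^r(2w_k-1)\le2r(2+\log r).$$
Let $P$ and $Q$ be their images under division by $m$. With $z=e^{\ell/m}$,
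$$U(Q)-U(P)=tu_0F(z)A(z)^r\ge tu_0\{\ell/(2m)\}^r .$$

By Lemma 5(iii), $H^2(P^{*J},Q^{*J})\le t^2J^2\chi$, where $\chi=\|A^rF^J\|_{B^rF^J}^2$. We bound $\chi$ in two cases.

Suppose $J\ge r$. By (7), $A^rF_1^J=B^rD_1^rF_1^{J-r}$. Discard the common factors using Lemma 5(i), and apply Lemma 5(ii). Since $\binom Jr\ge(J/r)^r$,
$$\chi\le\|D_1^rF_1^{J-r}\|_{F_1^J}^2\le(3/r^2)^r\Big/\binom Jr\le\Big(\frac3{rJ}\Big)^r .$$

Suppose $J<r$. Counted with multiplicity, $F^J$ contains at least $r$ factors $F_k$ with $k\le\lceil r/J\rceil\le2r/J$. Pair each factor $A$ with one of them. By (7) and Lemma 5(i), each pair satisfies
$$\|AF_k\|_{BF_k}^2\le\|D_k\|_{F_k}^2\le12/J^2 .$$
Lemma 5(i) then gives $\chi\le(12/J^2)^r$. This proves (6).

For the second pair take $F=F_1$, so that $m=3r-1$. The argument for $J\ge r$ is unchanged. For $J<r$ use $\chi\le\|A^r\|_{B^r}^2=1$. ■

To prove the lower bound in (3), fix $r\ge2$ and apply Lemma 7 with $r+2$ in place of $r$. Since
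$$J^2\{J\min(J,r+2)\}^{-r-2}\le\{J\min(J,r)\}^{-r},$$
the first pair satisfies
$$\tau^2\le t^2\,12^{r+2}I_n(r). \tag{8}$$
Choose $t=\frac14[12^{r+2}\{1+I_n(r)\}]^{-1/2}$. Then $\tau\le1/4$, and Lemma 6 gives
$$R_n\ge\frac{tu_0}4\Big[\frac{\ell}{4(r+2)\{2+\log(r+2)\}}\Big]^{r+2}\ge\frac{\{c/(r\log r)\}^r}{\sqrt{1+I_n(r)}} .$$
The last step holds for a suitable $c$, because fixed powers of $r$ are bounded by a constant to the power $r$.

If $J_i\ge(\log i)/\gamma$ for all $i$, at most $e^{\gamma(r+2)}$ indices have $J_i<r+2$. The second pair then satisfies
$$\tau^2\le t^2\big\{12^{r+2}I_n(r)+(r+2)^2e^{\gamma(r+2)}\big\}.$$
We obtain $\tau\le1/4$ with $t=c_1^r\{1+I_n(r)\}^{-1/2}$, where $c_1\in(0,1)$ depends only on $\gamma$. Lemma 6 now gives the bound without the factor $\log r$. ■

### A.2 Upper Bound in Theorem 1

The function $M_P$ can vanish inside the circle used in step 2, so we cannot simply take a $J$-th root. We use instead a standard consequence of the Poisson representation.

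**Lemma 8** *Let $f$ and $\omega$ be entire, with $\omega(0)=1$ and $|\omega|\le e^b$ on the circle $|z|=\rho$. Let $\sigma$ be the uniform distribution on that circle. Then, for $|z|\le\rho/2$,*
$$|f(z)|\le3e^{2b}\int|f\omega|\,\mathrm d\sigma .$$

*Proof.* We may assume $f\not\equiv0$. The Poisson kernel $\kappa$ of the point $z$ is a probability density with respect to $\sigma$, and $\kappa\le3$. Subharmonicity gives $\int\log|\omega|\,\mathrm d\sigma\ge\log|\omega(0)|=0$, and also
$$\log|f(z)|\le\int\kappa\log|f|\,\mathrm d\sigma=\int\kappa\log|f\omega|\,\mathrm d\sigma+\int\kappa\,(b-\log|\omega|)\,\mathrm d\sigma-b .$$
By Jensen's inequality the first term on the right is at most $\log(3\int|f\omega|\,\mathrm d\sigma)$. The second has a nonnegative integrand, so it is at most $3\int(b-\log|\omega|)\,\mathrm d\sigma\le3b$. ■

**Lemma 9** *Let $r\ge2$, and let $P$ be any distribution on $[0,1]$. Let $\hat Q$ be the fit of step 2, computed from $N$ independent draws from $P^{*J}$. Then*
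$$E\max_{j\le r}|m_j(\hat Q)-m_j(P)|\le\frac{e^{12r}\lambda^r}{J\sqrt N}.$$

*Proof.* The radius $\rho=r/\lambda$ satisfies $\sqrt J\rho\le r$. Also $J\rho=r$ if $J\le r$, and $J\rho^2=r$ if $J\ge r$. For any distribution $Q$ on $[0,1]$ and $|z|=\rho$, boundedness and Hoeffding's lemma therefore give
$$\int\big|e^{z\{x-m_1(Q)\}}\big|^2\,\mathrm dQ(x)\le\exp\min(2\rho,\rho^2/2)\le e^{2r/J}. \tag{9}$$

Write $\mu=m_1(P)$, and define
$$\phi(z)=e^{-\mu z}M_P(z),\qquad\psi(z)=e^{-\mu z}M_{\hat Q}(z),\qquad\eta=\int\big|e^{-J\mu z}\hat G(z)-\phi(z)^J\big|\,\mathrm d\sigma(z).$$
For each $z$ on the circle, $e^{-J\mu z}\hat G(z)$ is an average of $N$ independent variables with mean $\phi(z)^J$. By (9) their second absolute moment is at most $e^{2r}$. Hence $E\eta\le e^r/\sqrt N$.

By Chebyshev's inequality, $|\bar x-\mu|\le J^{-1/2}$ except with probability at most $1/(4N)$. On this event $P$ is feasible in step 2, and $|e^{\pm J(\bar x-\mu)z}|\le e^r$ on the circle. Thus $\Gamma(\hat Q)\le\Gamma(P)\le e^r\eta$, and
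$$\int|\phi^J-\psi^J|\,\mathrm d\sigma\le e^r\{\Gamma(P)+\Gamma(\hat Q)\}\le2e^{2r}\eta .$$
On the same event $|m_1(\hat Q)-\mu|\le2J^{-1/2}$. With (9), this shows that $|\phi|$ and $|\psi|$ are at most $e^{3r/J}$ on the circle.

Apply Lemma 8 with
$$f=\phi-\psi,\qquad\omega=\frac1J\sum_{j=0}^{J-1}\phi^j\psi^{J-1-j},\qquad b=3r .$$
Since $f\omega=(\phi^J-\psi^J)/J$, we get $|\phi-\psi|\le6e^{8r}\eta/J$ on $|z|=\rho/2$. As $\rho\le r$, it follows that $|M_P-M_{\hat Q}|\le6e^{9r}\eta/J$ there. For $j\le r$ we have $j!(2/\rho)^j\le(2\lambda)^j\le(2\lambda)^r$. Cauchy's estimates give
$$\max_{j\le r}|m_j(\hat Q)-m_j(P)|\le6e^{9r}(2\lambda)^r\eta/J .$$

Off the event the error is at most one. Since $\lambda^r\ge J$, the expected error is at most
$$\frac{6\cdot2^re^{10r}\lambda^r}{J\sqrt N}+\frac1{4N}\le\frac{e^{12r}\lambda^r}{J\sqrt N}.\qquad■$$

We turn to Algorithm R. Fix $r$, let $J$ be the level chosen in step 1, and let $I^*=n_JJ^2\lambda^{-2r}$ be the maximum found there. Then $I^*\le n_J$. Grouping the terms of (2) by level gives $I_n(r)\le I^*\sum_{j\ge1}j^{-2}\le2I^*$.

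The run can be generated from independent i.i.d. sequences of sums, one for each design and level, by reading the next unused entry at each iteration. Lemma 9 applies to the first $N$ entries of the sequence for $(d,J)$, and bounds the expected error by $e^{12r}\{2/(aI^*)\}^{1/2}$.

Step 2 uses exactly these entries, unless $d$ is proposed fewer than $N$ times at level $J$. The number of such proposals stochastically dominates a binomial variable with parameters $n_J$ and $a$. By Chebyshev's inequality, a shortfall has probability at most $\min\{1,4/(an_J)\}\le2(aI^*)^{-1/2}$. The error never exceeds one, so
$$E\max_{j\le r}|m_j(\hat Q_{d,r})-m_j(P_d)|\le\min\Big\{1,\frac{4e^{12r}}{\sqrt{aI^*}}\Big\}\le\frac{8e^{12r}}{\sqrt{a\{1+I_n(r)\}}}. \tag{10}$$

Insert (10) into (1), use $r!\ge(r/e)^r$, and bound the first moment by the case $r=2$. For a constant $C_1$ depending only on $a,u_0,u_1$,
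$$E|\hat U(d)-U(d)|\le\sum_{r\ge2}\frac{(C_1/r)^r}{\sqrt{1+I_n(r)}}\le\max_{r\ge2}\frac{(2C_1/r)^r}{\sqrt{1+I_n(r)}} .$$
The regret is at most $2\sum_d|\hat U(d)-U(d)|$, which proves the claim for Algorithm R. The uniform proposal has $a=1/K$ and gives the upper bound on $R_n$. ■

### A.3 Proof of Corollary 2

Suppose (c) holds. Then $I_n(r)\ge r^{-r}\sum_{i\le n}J_i^{-r}\to\infty$ for each $r$. Since $(C/r)^r\to0$ as $r\to\infty$, the upper bound in (3) tends to zero. This gives (b). It also gives (a) for Algorithm R, because $\mathcal D$ is finite.

Suppose (c) fails. Then $\sup_nI_n(r)<\infty$ for some $r\ge2$. By (8), a single $t>0$ makes $\tau\le\epsilon$ for all $n$. Inequality (5) gives the last assertion of the corollary, and taking $\epsilon=1/4$ rules out (a) and (b).

Finally, let the schedule be nondecreasing. If $\sum_iJ_i^{-r}<\infty$, then $nJ_n^{-r}$ is bounded, so $\liminf\log J_n/\log n\ge1/r$. Conversely, a positive lower limit makes the series converge for large $r$. ■

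### A.4 Proof of Corollary 3

By (4) it suffices to evaluate $\Lambda_n$. Write $L=\log n$.

*(a)* Taking $r=2$ and using $I_n(2)\le n$ gives $\Lambda_n\le L/2+O(1)$. For large $n$ the minimizing $r$ therefore has the form $xL/\log L$ with $0<x\le1$. Uniformly in this range, $r\log r=xL+o(L)$. The terms of (2) with $n/2\le i\le n$ give
$$\log I_n(r)\ge\{1-(1+\alpha)x\}L-o(L).$$
Hence
$$\liminf\frac{\Lambda_n}L\ge\min_{0\le x\le1}\Big[x+\tfrac12\{1-(1+\alpha)x\}_+\Big]=\min\Big(\frac12,\frac1{1+\alpha}\Big).$$
This settles the case $\alpha\le1$.

For $\alpha>1$, take $r=\lceil L/\{(1+\alpha)\log L\}\rceil$ and fix $\delta\in(0,1)$. Uniformly over $n^\delta<i\le n$, we have $J_i=L^{\alpha+o(1)}\ge r$ for large $n$, and the $i$-th term of (2) is $n^{-1+o(1)}$. The other terms are at most one. Thus $I_n(r)\le n^\delta+n^{o(1)}$, and $\limsup\Lambda_n/L\le1/(1+\alpha)+\delta/2$. Let $\delta\to0$.

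*(b)* Put $r_0=L^{1-\alpha}$ and fix $\epsilon\in(0,1)$. If $r\le(1-\epsilon)r_0$, the terms with $i\ge n/2$ give $\log I_n(r)\ge\epsilon L/2$ for large $n$. This is of larger order than $r_0\log r_0$. If $r=\lceil(1+\epsilon)r_0\rceil$, then $r\log J_i\ge(1+\epsilon/2)\log i$ for $i_0\le i\le n$, where $i_0$ does not depend on $n$. For this $r$, $I_n(r)$ is bounded. Letting $\epsilon\to0$ gives $\Lambda_n\sim r_0\log r_0$.

*(c)* The sequence $R_n$ is nonincreasing, since later observations can be ignored. Its limit is positive by Corollary 2. For $r\le1/\alpha$ we have $I_n(r)\to\infty$. For $r=\lceil1/\alpha\rceil+1$ we have $I_n(r)\le\sum_ii^{-1-\alpha}\le1+1/\alpha$. Hence $\lim_n\Lambda_n\sim\alpha^{-1}\log(1/\alpha)$ as $\alpha\to0$. The claim follows because (4) is uniform over schedules. ■

### A.5 Proof of Theorem 4

Let $q$ be the best uniform approximation of degree at most $k$ to $u_0e^{\ell x}$ on $[0,1]$. Its error is $\mathcal E=\mathcal E_k$.

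*Upper bound.* Run steps 0 through 2 of Algorithm R with the uniform proposal and $r=k$. For large $J$, $I^*=nJ^2(Jk)^{-k}\to\infty$. Put
$$V_d=\int q\,\mathrm d\hat Q_{d,k},\qquad\zeta=\max_d\Big|V_d-\int q\,\mathrm dP_d\Big| .$$
By the first inequality in (10), $E\zeta\to0$ uniformly over problems. Also $|V_d-U(d)|\le\mathcal E+\zeta$.

Report $d$ with probability $\pi_d=(V_d-b)_+/(2\mathcal E)$, where $b$ is chosen so that $\sum_d\pi_d=1$. If $d^*$ is optimal, the conditional regret is at most
$$\sum_{d\ne d^*}\pi_d\,(V_{d^*}-V_d+2\mathcal E)+2\zeta=(V_{d^*}-2\mathcal E\pi_{d^*})-\sum_d\pi_dV_d+2\mathcal E+2\zeta .$$
The first term on the right is at most $b$. Moreover $\sum_d\pi_dV_d=b+2\mathcal E\sum_d\pi_d^2\ge b+2\mathcal E/K$. Thus $\limsup R_n\le2(1-1/K)\mathcal E$.

*Lower bound.* By Chebyshev's alternation theorem there are points $x_0<\cdots<x_{k+1}$ in $[0,1]$ at which $u_0e^{\ell x}-q(x)$ takes the values $\pm\mathcal E$ with alternating signs. The divided difference weights $1/\prod_{i\ne j}(x_j-x_i)$ also alternate in sign, and they annihilate polynomials of degree at most $k$. Their normalized positive and negative parts are therefore distributions with the same first $k$ moments, and with expected utilities that differ by $2\mathcal E$.

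Fix $\epsilon\in(0,\mathcal E)$. The weights depend continuously on the points. For a large $m$, move the points to the grid $\{0,1/m,\ldots,(m-1)/m\}$ and recompute the weights. Then mix both distributions with the same small proportion of the uniform distribution on that grid. After multiplication by $m$, this gives strictly positive distributions $W,W'$ on $\{0,\ldots,m-1\}$ with the same first $k$ moments.

Let $A$ and $B$ be as in Lemma 7, and let $P,Q$ be the images of $BW,BW'$ under division by $m$. The factor $B$ multiplies the utility difference by $B(e^{\ell/m})\ge1$. We can therefore arrange that $U(Q)-U(P)\ge2\mathcal E-\epsilon$, with $P$ and $Q$ not depending on $n$ or $J$.

Put $r=k+1$. The polynomial $W'-W$ has a zero of order at least $r$ at $z=1$. Hence $W'-W=A^r\nu$ for a signed measure $\nu$ on $\{0,\ldots,m-1-r\}$. Let $T$ be the uniform distribution on that set. Since $W$ is strictly positive, $W\ge\delta B^rT$ coefficientwise for some $\delta>0$. Using $\|A\|_B=1$ and Lemma 5(i) and (ii),
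$$\|(W'-W)B^J\|_{WB^J}^2\le\delta^{-1}\|\nu\|_T^2\,\|A^rB^J\|_{B^{J+r}}^2\le\delta^{-1}\|\nu\|_T^2\Big/\binom{J+r}r .$$
Lemma 5(iii) gives $\tau^2=O(nJ^{2-r})=O(n/J^{k-1})\to0$. By Lemma 6, $\liminf R_n\ge(2\mathcal E-\epsilon)(1-1/K)$. Let $\epsilon\to0$. ■
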